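# Query Learning Algorithm for Random Non-deterministic Symbolic Finite Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time query learning algorithm for random non-deterministic symbolic finite automata (SFAs). The targets are those on which Chubachi, Hendrian, Yoshinaka and Shinohara evaluated their learner for residual SFAs: each of $n$ states has $d$ transitions with random destinations and random interval guards. For every fixed $d\ge 2$, with probability tending to one, our algorithm identifies the target language exactly from membership and equivalence queries. We also prove that the representations used by existing learners cannot achieve this. With probability tending to one, every residual SFA for the target has $n^{\Omega(\log n)}$ states, and every deterministic, unambiguous or field-weighted automaton has $2^{n^{\Omega(1)}}$ states. Thus non-determinism gives a superpolynomial benefit in learning typical symbolic targets, and polynomial time requires going beyond residuality.

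## 1 Introduction

Query learning of automata usually rests on a canonical form. Angluin's algorithm $\mathsf{L}^*$ [1] learns the minimum deterministic automaton from *membership queries (MQs)* and *equivalence queries (EQs)*. There are analogous algorithms for weighted automata [6], and for the *residual* automata of Denis et al. [8, 12]. General non-deterministic automata can be exponentially smaller than all of these. However, Angluin and Kharitonov [3] showed under cryptographic assumptions that they cannot be learned in polynomial time in the worst case.

*Symbolic finite automata (SFAs)* handle large alphabets by labeling transitions with predicates. Learners for deterministic SFAs are known over ordered alphabets [16, 19] and over general Boolean algebras [4]. Fisman et al. [14] study their limitations. Chubachi et al. [11] gave a learner for *residual SFAs (RSFAs)*. Its guarantee is polynomial in the size of the minimum deterministic SFA, yet it asked far fewer queries than the deterministic learner on small random SFAs with interval guards. Following an observation of Denis et al. [13], they attribute this in part to random languages having small residual automata. This raises the question of whether such targets can be learned in time polynomial in the size of the *generating* automaton, and whether residuality is what makes it possible.

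In this paper, we answer the first question positively and the second negatively, for the generator of [11] with any fixed out-degree $d\ge2$. Our algorithm learns almost every $n$-state target exactly in polynomial time (Theorem 1). Almost every target needs $2^{\Omega(n^{1/100})}$ deterministic, unambiguous or weighted states (Theorem 2), and $n^{\Omega(\log n)}$ residual states (Theorem 3).

The algorithm does not compare residual languages. If a slight change of one letter turns an accepted word into a rejected one, then every accepting run uses the one transition whose guard ends there. Guard endpoints therefore let MQs name individual transitions of a non-deterministic automaton. The main work is to show that polynomially many test words expose enough transitions, and to learn the part that stays hidden.

Locating boundaries by MQs is familiar from the learning of monotone formulas and of boxes [2, 9]. The hidden part leads to unions of boxes of logarithmic dimension. The algorithms of [9, 18] handle polynomially many boxes in constant dimension, and for our case we combine multiplicative weights [17] with multidimensional divide-and-conquer [7]. Earlier average-case work includes the learning of typical deterministic automata by Freund et al. [15]. Carayol et al. [10] used branching processes to prove superpolynomial state complexity for random deterministic automata with one added transition.

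## 2 Preliminaries

### 2.1 Learning under Minimally Adequate Teacher

Let $L_*$ be the target language. An MQ on a word $w$ tells whether $w\in L_*$. An EQ on a hypothesis either confirms that it accepts $L_*$ or returns a word on which it errs. This counterexample is *positive* if it is in $L_*$, and *negative* otherwise. The teacher may choose counterexamples adversarially.

### 2.2 Symbolic and Residual Finite Automata

The alphabet is $\Sigma=\{1,\dots,N\}$. An SFA is a finite directed multigraph with initial and final states, in which each transition $e$ has an interval $I_e\subseteq\Sigma$ as its *guard*. A walk $e_1\cdots e_k$ *reads* the words in $I_{e_1}\cdots I_{e_k}$. An *accepting run* is a walk from an initial state to a final state. A *path* repeats no state. A *cycle* is a cycle of the underlying undirected multigraph. The *ancestors* of a state are the states having a walk to it, including itself.

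A *residual* of $L$ is a language $u^{-1}L=\{v\mid uv\in L\}$. It is *prime* if it is not the union of the residuals it strictly contains. Every residual of a regular language is a union of primes. An RSFA is an SFA in which each state accepts a residual of the automaton's language. It has at least as many states as there are primes [12].

### 2.3 Random Symbolic Finite Automata

Fix an integer $d\ge2$ and $p_I,p_F\in(0,1)$, and let $N\ge n^3$. The target has $n$ states, each with $d$ outgoing transitions. A transition has a uniformly random destination, and its guard is the interval spanned by two uniformly random letters. Each state is initial with probability $p_I$ and final with probability $p_F$. All choices are independent. The experiments of [11] use $n=8$, $d=2$, $p_I=p_F=1/2$ and $N=2^{32}$.

We write *w.h.p.* for "with probability $1-o(1)$ as $n\to\infty$". Implicit constants may depend on $d,p_I,p_F$. Standard facts on branching processes can be found in [5].

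The *mean* of a letter is the expected number of transitions out of a state that contain it. The letter $\lceil xN\rceil$ has mean $2dx(1-x)+O(1/N)$. Consider a pattern with $v$ states and $k$ transitions, and a condition on its guards that holds with probability $P$. The expected number of copies of it in the target is at most
$$n^{v-k}d^kP. \tag{1}$$

## 3 Learning Algorithm for Random Symbolic Finite Automata

The learner is given $n$, $d$ and $N$. It first uses MQs to build an automaton $H$, the *skeleton*, without initial or final states. It then uses EQs to learn how accepted words enter the skeleton and where they end.

**Test words.** Fix a rational $x_0\in(0,1/3)$ such that $\lambda=d(4x_0-6x_0^2)$ satisfies $1<\lambda<e^{1/4000}$. This is possible because the expression equals $2d/3$ at $x_0=1/3$. Put
$$\ell_0=\lceil 50\ln n\rceil,\qquad \ell=4\ell_0,\qquad h=\lceil C_0\ln n\rceil,$$
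$$a=\lceil x_0N\rceil,\qquad b=N+1-a,\qquad c=\lceil N\lambda^{-\ell}\rceil.$$
The constants $C_0$ and $C_1$ (used next) are fixed in Section 4.

Let $G=\{\lceil jN/n^3\rceil\mid 1\le j\le n^3\}$ and $G_k=\{\lceil jN/2^k\rceil\mid 1\le j\le 2^k\}$. Let $Z$ be the union of $G$ and all sets $G_{k_1}\cdots G_{k_j}$ with $0\le j\le h$ and $\sum_i k_i\le C_1h$. The test prefixes and suffixes are
$$U=c\,\{a,b\}^{\ell}Z^5,\qquad V=Z^2\{a,b\}^{\ell}c.$$
Both sets have size $n^{O(1)}$.

**The skeleton.** A *name* is an ordered pair $(g,\bar g)$ of adjacent letters of $G$, and $g$ is *its letter*. Let $\alpha=(g,\bar g)$ and $\beta=(g',\bar g')$ be names, and let $x\in\Sigma\cup\{\epsilon\}$. We say that $(\alpha,x,\beta)$ is *certified* if, for some $u\in U$ and $v\in V$,
$$u\,g\,x\,g'v\in L_*,\qquad u\,\bar g\,x\,g'v\notin L_*,\qquad u\,g\,x\,\bar g'v\notin L_*. \tag{2}$$
The states of $H$ are the names. It moves from $\beta$ to $\beta'$ on a letter $x$ if $(\alpha,\epsilon,\beta)$ and $(\alpha,x,\beta')$ are both certified for some $\alpha$.

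For each $u,v,\alpha,\beta$, the learner tests (2) for all $x\in G\cup\{\epsilon\}$. Wherever the outcome differs on adjacent letters of $G$, it finds the boundary by binary search.

**Pieces.** A vector $\mathbf r\in\Sigma^{6h}$ encodes the possibly empty intervals $I_i=[N+1-r_{2i-1},\,r_{2i}]$ for $i\le3h$. These intervals grow with $\mathbf r$ in the coordinatewise order. A *piece over* $\mathbf r$ is a language
$$I_1\cdots I_i\,(I_{i+1}\cdots I_{i+j})^*\,I_{i+j+1}\cdots I_{i+j+k}\;K, \tag{3}$$
where $i+j+k\le3h$, and $K$ is either $\{\epsilon\}$ or the set of words that $H$ reads between two given states. There are $n^{O(1)}$ pieces over each vector, and each has an SFA of polynomial size.

Let $\bar m$ be a guessed bound on counterexample length. An *index* is a tuple $\sigma=(i,j,k,J)$ with $i+j+k\le 3h$ and $0\le J\le\bar m$. It assigns the first $i+Jj+k$ letters of a word $w$, as far as they exist, to the intervals in (3), going round the loop $J$ times. Let $\mathrm{hint}_\sigma(w)$ be the least vector whose intervals contain the letters assigned to them.

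**Predictors.** A *predictor* receives points of $\Sigma^t$ one by one, and shows a list of vectors before each. A point $\mathbf u$ is a *miss for* $\mathbf r$ if $\mathbf u\le\mathbf r$ but no listed $\mathbf x$ satisfies $\mathbf u\le\mathbf x\le\mathbf r$. Lemma 4 constructs a predictor with few misses for all $\mathbf r$ simultaneously.

> **Algorithm 1: Learning a random SFA**
>
> 1. Build $H$ by MQs, and set $\bar m=1$.
> 2. Start a fresh predictor of dimension $6h$ for each index $\sigma$.
> 3. Take all pieces over all currently listed vectors. Discard those containing a stored negative counterexample. Ask an EQ on the union of the rest.
> 4. If the answer is "yes", return the hypothesis.
> 5. If the counterexample $w$ is negative, store it and go to 3.
> 6. If $|w|>\bar m$, set $\bar m=2|w|$ and go to 2.
> 7. Give $\mathrm{hint}_\sigma(w)$ to the predictor of each $\sigma$, and go to 3.

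## 4 Correctness and Termination

**Theorem 1.** *There is a constant $C=C(d)$ such that w.h.p. the target has the following property. Against every teacher, Algorithm 1 returns an SFA accepting exactly $L_*$ in time $O((nm\log N)^C)$, where $m\ge1$ bounds the length of the counterexamples.*

We prove four lemmas first. Put $R=n^{1/10}$ and $\omega=\lfloor\ln\ln n\rfloor$. A cycle is *short* if its length is at most $\omega$. A state is *big* if it has more than $h$ ancestors. Successors of big states are big.

A transition is *thin* if its guard contains $a$ or $b$. Up to errors $O(1/N)$, a state has $\lambda$ thin transitions on average, whereas each of $a,b$ has mean $\lambda(1-x_0)/(2-3x_0)<3/4$. So long thin walks exist, but the runs on any one word over $\{a,b\}$ tend to die out. Note that $\lambda^\ell=O(n^{1/20})$ and that $c$ has mean $\Theta(\lambda^{-\ell})$.

**Backward exploration.** The *Poisson tree* is the Galton–Watson tree with Poisson($d$) offspring, with independent random guards on edges and initial marks on vertices. Let $\varphi(s)=e^{d(s-1)}$, and let $\nu$ be the extinction probability. Since $2\ln d<d-1/d$, we have $\varphi(d^{-2})<d^{-2}$. Hence $\nu<d^{-2}$ and
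$$\varphi'(\nu)=d\nu<1/d. \tag{4}$$
Conditioned on being finite, the tree is subcritical and its size has an exponential tail. Choose $C_0\ge3$ so that it is finite and larger than $h$ with probability $O(n^{-2})$.

We explore the target from a root, starting with $O(\omega)$ states declared *seen*. To *expand* a state backward, reveal all transitions into it, with their guards. Each unseen source becomes a seen child through its first such transition, and we reveal whether it is initial. The other transitions revealed are *surplus*. We always stop once the tree has more than $R$ vertices. Two facts will be used.

- **(E1)** Every event about the explored tree has probability at most $O(1)$ times its probability in the Poisson tree.
- **(E2)** Given the tree, with $s$ states seen, there are at least $j$ surplus transitions with probability $O((s^2/n)^j)$, for $j=1,2$.

For (E1), if $s$ states are seen, an expansion yields $k$ children with probability at most $(d^k/k!)\,e^{-d(n-s-k)/n}$. The ratios to the Poisson probabilities multiply to at most $e^{d+O(R^2/n)}$. For (E2), given the tree, the remaining transitions out of seen states have independent destinations, each uniform on at least $n-R$ states.

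**Lemma 1.** *For a suitable $C_1$, the following hold w.h.p.*

- **(P1)** *The $2dn$ guard endpoints are at distance more than $4N/n^3$ from each other and from $1$ and $N$.*
- **(P2)** *Every path of length at most $h$ reads a word of $Z$.*
- **(P3)** *Two walks that read the same word of $c\{a,b\}^{\ell_0}$ or of $\{a,b\}^{\ell_0}c$ are at some time in the same state.*
- **(P4)** *Every connected subgraph with at most $10\omega$ transitions has at most one cycle.*
- **(P5)** *The ancestors of a state that is not big span at most one cycle. A big state has more than $R$ ancestors. All in-degrees are at most $\ln n$.*

*Proof.* (P1) fails with probability $O(1/n)$.

For (P2), let $k(I)$ be the least $k\ge0$ with $|I|\ge N/2^k$. Then $I$ meets $G_{k(I)}$. Since $\Pr[k(I)>k]\le2^{1-k}$, we have $\mathbb E\,2^{k(I)/2}=O(1)$. The expected number of paths of length at most $h$ with $\sum_e k(I_e)>C_1h$ is therefore at most $n\,O(d)^h2^{-C_1h/2}$. This is $o(1)$ for large $C_1$.

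For (P3), trace one walk and then the other, each from the end where it reads $c$. If a cycle appears, stop at the first one. Its component has equally many states and transitions. It has one or two transitions containing $c$, and at most $2\ell_0$ others, all thin. It consists of at most two paths and one further transition, so it has $\ell_0^{O(1)}$ possible shapes. By (1), the expected number of such components is $\ell_0^{O(1)}\lambda^{2\ell_0-\ell}=o(1)$.

Otherwise the walks are paths whose union is a forest with at most two components, again with $\ell_0^{O(1)}$ shapes. Suppose they never meet at the same time. Then for every $j$ their $j$th thin transitions are distinct and share a letter of $\{a,b\}$. At least $\ell_0/3$ of these pairs are mutually disjoint. A thin guard contains $a$ but not $b$ with probability $(1-2x_0)/(2-3x_0)+o(1)\ge1/3$, and symmetrically. So two independent thin guards share one of these letters with probability at most $7/9$. The expected number of such forests is at most $\ell_0^{O(1)}n^2\lambda^{2\ell_0}(7/9)^{\ell_0/3}=o(1)$.

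A minimal violation of (P4) has one more transition than states, and has $2^{O(\omega)}$ shapes. Its expected count is $2^{O(\omega)}/n$.

For (P5), explore breadth first from a state. By (E1), the exploration dies with between $h+1$ and $R$ vertices with probability $O(n^{-2})$. By (E2), it dies with at most $h$ vertices and at least two surplus transitions with probability $O(h^4/n^2)$. Take a union bound over states. The in-degree bound is a binomial tail estimate. ∎

A *seed* is a connected subgraph $\Gamma$ with a nonempty walk $W$ in it, from $p^-$ to $p^+$, such that no transition of $\Gamma$ enters $p^-$ or leaves $p^+$. The seed is *isolated* if there are $u\in c\{a,b\}^\ell Z$ and $v\in Z\{a,b\}^\ell c$ such that:

- $u$ leads from an initial state to $p^-$, and $v$ leads from $p^+$ to a final state;
- for every $z\in\Sigma^{|W|}$, every accepting run on $uzv$ reads $z$ along a walk of $\Gamma$ from $p^-$ to $p^+$.

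**Lemma 2.** *W.h.p., every seed with $p^-$ big is isolated in each of the following cases:*

- *(a) $\Gamma=W$ is a path of length two or three that meets no short cycle;*
- *(b) $\Gamma$ has exactly one cycle and at most $3\omega$ states, and $|W|\le6\omega$.*

*Proof.* Fix a possible seed, condition on the destinations of its transitions, and declare its states seen and its transitions revealed. By (1), the expected number of seeds is $O(n)$ in case (a) and $2^{O(\omega)}$ in case (b). It suffices to bound the conditional failure probabilities by $o(1/n)$ and $n^{-\Omega(1)}$, respectively.

*The searches.* We search backward from $p^-$ and then forward from $p^+$. A forward expansion reveals the $d$ transitions out of a state. An unseen destination becomes a child, and we reveal whether it is final. A transition to a seen state is surplus.

A vertex is *lucky* if some path down the tree from it consists of $\ell$ thin edges, followed by an edge containing $c$, and ends at a marked vertex. Here marked means initial in the backward tree and final in the forward tree. At stage $t=0,\dots,h$, expand the vertices of depth $t$ and their descendants along at most $\ell$ thin edges. The search *succeeds* if a vertex of depth $t$ is lucky, and *dies* if there is no vertex of depth $t$. It *aborts* if its size exceeds $R$ or the stages run out.

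Compare the backward search with the Poisson tree. Couple the forward search with an independent $d$-ary tree of guards and marks, in which a surplus transition cuts off a subtree. In both ideal trees, the number $Y_j$ of descendants along exactly $j\le\ell$ thin edges has mean $\Theta(\lambda^j)$, and $\mathbb EY_j^k=O(\lambda^{jk})$ for each fixed $k$. By the Paley–Zygmund inequality, $Y_\ell=\Omega(\lambda^\ell)$ with probability $\Omega(1)$. So a vertex is lucky with probability at least a constant $\theta\in(0,1)$.

With probability $1-O(n^{-2})$, the ideal trees have these three properties:

- every generation up to $h$ with at least $\ln^2n$ vertices contains a lucky vertex;
- all degrees down to depth $h+\ell$ are at most $\ln^2n$;
- every vertex of depth at most $h$ has at most $n^{1/15}$ descendants along at most $\ell$ thin edges.

The last follows from a sufficiently high moment. Together they keep the searches in the ideal trees below size $R$.

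Fix $\mu\in(d\nu,1/d)$, using (4). In the Poisson tree, generation $t$ is nonempty and has no lucky vertex with probability at most $\varphi^{t}(1-\theta)-\varphi^{t}(0)$, where $\varphi^t$ is the $t$th iterate. This is $O(\mu^t)$, because both terms converge to $\nu$ at rate $\varphi'(\nu)$. By (E1), the backward search aborts with probability $O(n^{-2})$, and succeeds at stage $\tau=t$ with probability $O(\mu^t)$.

In the $d$-ary tree, fix two children of the root. Let $\tau^*$ be the first depth at which both of their subtrees contain a lucky vertex. Then $\Pr[\tau^*>t]\le2(1-\theta)^{d^{t-1}}$. If there is at most one surplus transition, one of these subtrees is intact. Outside an event of probability $O(n^{-2})$, we have $d^{\tau^*}=O(\ln^2 n)$, and the forward search then succeeds by stage $\tau^*$. Put $r=\tau+|W|+\tau^*$. On the event that the backward search succeeds, the variables $d^{\tau+\tau^*}$ are uniformly integrable, since $d\mu<1$. In particular,
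$$\mathbb E\,d^{r}=O(d^{|W|}). \tag{5}$$

Condition on the backward tree and the ideal forward tree. Each new forward destination is a seen state with probability $O(R/n)$. With (E2), there are at least $j$ surplus transitions in total with probability $O((R^2/n)^j)$, for $j=1,2$. We may therefore assume that there is at most one in case (a), and none in case (b).

Suppose the backward search dies although $p^-$ is big. Then either its tree is larger than $h$, which has probability $O(n^{-2})$, or a surplus transition comes from another state of the seed. In case (a), that transition closes a cycle through $p^-$, so the tree has size $s>\omega-3$. By (E1) and (E2), this has probability $O(\mathbb E[s^2;\ \omega-3<s<\infty]/n)=o(1/n)$, with the expectation taken in the Poisson tree. So we may assume that both searches succeed.

*The spine.* Join the paths witnessing success through the two trees and $W$. This gives a walk from an initial state to a final state, the *spine*. Number its states $s_i$ so that $s_0=p^-$, and call the step into $s_i$ *position* $i$. Choose $u$ and $v$ read by the parts before and after $W$, using (P2).

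The first and last $\ell+1$ positions are *fixed*. Their letters depend only on revealed guards and have mean at most $3/4$. The other positions, at most $r$ in number, are *free*. Put $\rho_i=3/4$ at fixed positions and $\rho_i=d$ at free ones. A walk occupying consecutive positions is *admissible* if it starts and ends at seen states and reads the prescribed letters at fixed positions. By (P3), every accepting run on any $uzv$ meets the spine at a time before $W$ and at a time after $W$. Its part between these times is admissible.

While tracing an admissible walk, call a state *old* if it is seen or has already been visited. The first uses of unrevealed transitions split into *ears*: segments that start and end at old states and have only new states inside. Unrevealed transitions are independent, have their original guard distribution, and have destinations uniform on at least $n-R$ states. So the expected number of ears occupying positions $i+1,\dots,j$, with prescribed ends, is at most
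$$\frac2n\,\rho_{i+1}\cdots\rho_j. \tag{6}$$
An end is prescribed as a seen state or as an earlier position on an ear, which gives $O(R)$ choices. Two ears of one walk use disjoint positions and distinct transitions, so their bounds multiply. Hence some admissible walk has at least $j$ ears with probability
$$O\big(d^r(R^2\ln^2n/n)^j\big),\qquad j=1,2. \tag{7}$$

*Case (b).* By (5) and (7), with probability $1-n^{-\Omega(1)}$ there are no ears. Between its meetings with the spine, an accepting run then stays in the two trees and $\Gamma$. In the trees it must follow the spine. So it is at $p^-$ at time $0$ and at $p^+$ at time $|W|$, as required.

*Case (a).* An accepting run that does not follow $W$ contains a *detour*. This is an admissible walk from $s_i$ at time $i$ to $s_j$ at time $j$ that covers a position of $W$, is not at $s_k$ at any time $k$ with $i<k<j$, and is not just a spine transition. By (5), (7) and the surplus bound, except with probability $O(R^4\ln^4n/n^2)=o(1/n)$, every detour has either no ear, or one ear while there is no surplus.

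The two search trees and $W$ form a tree. Give its states levels so that $s_k$ has level $k$ and each tree transition increases the level by one. A detour gains $j-i$ levels in $j-i$ steps. Apart from tree transitions it uses at most one surplus transition or ear, possibly repeatedly. That transition or ear must therefore gain its own length. So, whenever the detour is at a seen state, the level equals the time.

Suppose there is no ear. Each transition of $W$ is the only revealed transition from the part of the tree before it to the part after it. The detour thus uses a transition of $W$ at its own position, contrary to the definition.

Suppose there is one ear. We have $i<|W|$ and $j>0$. So the only tree transition leaving $s_i$, and the only one entering $s_j$, are on the spine. The detour therefore starts and ends with the ear, and equals it. Together with the spine it forms a cycle of length $2(j-i)$ that meets $W$. Hence $j-i>\omega/2$. By (6), the probability of such a detour is at most $2\,\mathbb E[S]/n$, where
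$$S=\sum_{i<|W|,\ j>0,\ j-i>\omega/2}\rho_{i+1}\cdots\rho_j.$$
Summing geometric series on each side of $W$ gives $S=O(d^r)$. For each fixed $r$, we have $S\to0$ as $n\to\infty$. Uniform integrability gives $\mathbb E[S]=o(1)$. ∎

From now on, the target is any automaton satisfying Lemmas 1 and 2. By (P1), there is at most one guard boundary between adjacent letters of $G$. Hence binary search computes $H$ correctly. Also, a name $(g,\bar g)$ *denotes* at most one transition, the one containing $g$ but not $\bar g$. Each transition has a left name and a right name.

A *diamond* is a short cycle formed by two paths of equal length, its *sides*, from a *fork* state to a *join* state. The last transition of a side is *redundant* if:

- the side has length at least two;
- no transition off the side enters one of its inner states from a big state; and
- each earlier guard of the side is contained in the corresponding guard of the other side.

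**Lemma 3.** *If $H$ moves from $\beta$ to $\beta'$ on $x$, then the target moves on $x$ between the sources of the transitions they denote. Moreover, each big state $p$ has a name $\beta_p$ denoting a transition out of $p$ with the following property. For every non-redundant transition $e$ from $p$ to $q$ and every $x\in I_e$, $H$ moves from $\beta_p$ to $\beta_q$ on $x$.*

*Proof.* Condition (2) holds exactly when $ugxg'v$ is accepted and all its accepting runs use the transitions denoted by $\alpha$ and $\beta$ at the positions of $g$ and $g'$. Indeed, by (P1), if $\alpha$ denotes a transition, then every other transition contains both $g,\bar g$ or neither, and likewise for $\beta$. This proves the first claim.

If $p$ is an inner state of a side, let $\beta_p$ be the left name of a transition out of $p$ that is not on the diamond. Otherwise let it be the left name of the transition out of $p$ with the least left endpoint.

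We use a consequence of (P5). If a set $X$ of at most $2\omega$ states contains a big state $p$, then some path to $p$ starts at a big state outside $X$ and otherwise stays in $X$. If not, $p$ would have at most $|X|(1+h\ln n)<R$ ancestors.

Given $e$, we choose a *lead-in*, which is a walk from a big state to $p$, and a name $\alpha$ of its last transition. Normally it is the single transition with the least left endpoint among those entering $p$ from big states, with its left name. If $e$ ends a side of length at least two, we use non-redundancy instead.

- If a transition off the side enters an inner state from a big state, the lead-in starts with it and follows the side.
- Otherwise the fork is big, and the lead-in follows the side from the fork. One of its guards is not contained in the opposite guard. The letter of one of its two names then lies outside the opposite guard, and we read that letter there. If this is the last position of the lead-in, that name is $\alpha$.

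We certify $(\alpha,\epsilon,\beta_p)$ using the walk denoted by $\alpha,\beta_p$. We certify $(\alpha,x,\beta_q)$ using the lead-in followed by $e$ and $\beta_q$. Call the walk under consideration $W_0$, and its last name $\beta$. All unspecified letters come from (P2), so the resulting contexts lie in $U\times V$.

If $W_0$ meets no short cycle, Lemma 2(a) gives the certificate. Otherwise it meets a short cycle $D$. Let $X$ be the set of states of $W_0\cup D$, so $|X|\le2\omega$. By (P4), $X$ spans no further transition. Extend $W_0$ backward by a path through $X$ from a big state $p^-\notin X$. Extend it forward by a path through $X$ to a state $p^+\notin X$. The latter exists because $d\ge2$, while no subset of $X$ spans more transitions than states. By (P4), $p^-\ne p^+$. The extended walk $W$ and $D$ form a seed, which is isolated by Lemma 2(b).

If $D$ is a directed cycle, a walk of the seed is determined by its ends and its length. Otherwise all its walks are paths, and two distinct paths with the same ends differ exactly on $D$. So $W$ has a competitor only if $D$ is a diamond and $W$ contains a whole side. The competitor uses the other side. It remains to check that it cannot read our word if $\alpha$ or $\beta$ lies on the side.

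- If $\beta$ lies on the side, it leaves the fork. Its letter is smaller than the opposite guard.
- If $\alpha$ is last on the side, its letter is smaller than the opposite guard, since both last transitions come from big states.
- In the remaining case, $\alpha$ and $e$ lie on the side and $e$ is last. As the path $W$ contains the whole side, the lead-in is of the second special kind. It reads a letter outside the opposite guard.

Thus (2) holds in every case. ∎

**Lemma 4.** *For all $t,k\ge0$ there is a deterministic predictor on $\Sigma^t$ that, on any sequence of at most $128^k$ points, has at most $16^t64^k\log_2(4N)$ misses for every $\mathbf r$. Its lists have size at most $256^{t+k}$, and its total time is $2^{O(t+k)}(\log N)^{O(1)}$.*

*Proof.* Let $B=128$. We construct predictors $P(t,k,\pi)$, where $\pi=(\pi_1,\dots,\pi_t)$ are distributions on $\Sigma$ with full support. There will be positive integers $c_1,\dots,c_t$, depending only on $t$ and $k$, with sum at most $16^t64^k$. At any time, the predictor can compute functions $f_i\colon\Sigma\to\mathbb N$ such that
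$$\mathrm{misses}(\mathbf r)\le\sum_ic_if_i(r_i)\ \text{ for all }\mathbf r,\qquad \mathbb E_{\pi_i}2^{f_i}\le4. \tag{8}$$
For uniform $\pi_i$ this gives $f_i\le\log_2(4N)$, and so the claimed bound.

For $t=0$, list the empty vector. For $k=0<t$, list nothing and take $c_i=f_i=1$. Otherwise let $\Theta$ contain, for each $j=1,\dots,B$, the least letter at which the distribution function of $\pi_t$ reaches $j/B$. The rest of $\Sigma$ splits into at most $B$ intervals, the *gaps*, each of $\pi_t$-probability at most $1/B$. Run the following predictors and show the union of their lists.

- One copy of $P(t-1,k,(\pi_1,\dots,\pi_{t-1}))$ receives all points without their last coordinate. Its vectors are extended by every letter of $\Theta$. Write $c_i'',f_i''$ for its data.
- For each gap $Y$, a succession of copies of $P(t,k-1,\cdot)$, with constants $c_i'$, receives the points with $u_t\in Y$. A copy is replaced after $B^{k-1}$ points. Let $S_{i,Y}$ be the sum of the functions $f_i$ of the copies that have received points. A new copy uses the distributions proportional to $\pi_i2^{S_{i,Y}}$.

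The list has size at most $2B\cdot256^{t+k-1}=256^{t+k}$.

Let $J_Y$ be the number of copies for $Y$ that have received points. Then $J_Y\le B$ and $\sum_YJ_Y\le2B$. Applying (8) to each copy in turn gives $\mathbb E_{\pi_i}2^{S_{i,Y}}\le4^{J_Y}$. Put
$$D_i=\max\big(0,\max_Y(S_{i,Y}-2J_Y)\big).$$
Then $\mathbb E_{\pi_i}2^{D_i}\le B+1$, so $\mathbb E_{\pi_i}2^{D_i/8}\le2$ by Jensen's inequality. Let $J(z)=J_Y$ for $z\in Y$, and $J(z)=0$ for $z\in\Theta$. We have $0\le J\le128$ and $\mathbb E_{\pi_t}J\le2$. By convexity,
$$\mathbb E_{\pi_t}2^{J/24}\le1+\tfrac{2}{128}\,2^{128/24}\le2.$$

Consider a miss $\mathbf u$ for $\mathbf r$. If $[u_t,r_t]$ meets $\Theta$, it is a miss of the first predictor. Otherwise $u_t$ and $r_t$ lie in the same gap, and it is a miss of that gap's current copy. With $C'=\sum_ic_i'$, we obtain
$$\mathrm{misses}(\mathbf r)\le\sum_{i<t}2c_i''\,\frac{f_i''(r_i)}2+\sum_{i\le t}8c_i'\,\frac{D_i(r_i)}8+48C'\,\frac{J(r_t)}{24}.$$
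Set $c_i=2c_i''+8c_i'$ for $i<t$, and $c_t=48C'+8c_t'$. The right side is $\sum_ic_iF_i(r_i)$, where each $F_i$ is a convex combination of functions $F$ with $\mathbb E_{\pi_i}2^F\le2$. Hence $f_i=\lceil F_i\rceil$ satisfies (8). Also $\sum_ic_i\le16^t64^k(2/16+56/64)=16^t64^k$.

In total, $2^{O(t+k)}$ predictors are created. Starting from uniform distributions, all functions are step functions with breakpoints at their thresholds. By induction $f_i\le16^k$, so the unnormalized weights are powers of two with exponents $2^{O(k)}$. Integer arithmetic gives the time bound. ∎

*Proof of Theorem 1.* We first show that $L_*$ is a union of pieces over at most $s=nd^{3h+1}$ vectors. Take $w\in L_*$ and an accepting run on it.

Suppose the run uses a redundant transition more than $\omega$ steps after its first big state. It must have followed the whole side, so it can be rerouted along the other side. That side has no redundant transition, because guard containment is strict by (P1) and short cycles are disjoint by (P4). We may thus remove all such occurrences.

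Cut the run $\omega$ steps after its first big state, or at its end if there is no such time. The states before the first big state are all ancestors of the last of them. By (P5), they lie in a subgraph with at most $h$ states and at most one cycle. So the part before the cut has the form $PD^JP'$, where $D$ is empty or a directed cycle, and $|PDP'|\le3h$. Let $\mathbf r$ encode the guards of $PDP'$, padded with $N$'s. There are at most $s$ such vectors.

If the rest of the run is empty, take $K=\{\epsilon\}$. If it goes from $p$ to $q$, let $K$ be the language of $H$ from $\beta_p$ to $\beta_q$. By Lemma 3, the corresponding piece (3) contains $w$ and is contained in $L_*$.

Now let $w$ be a positive counterexample with $|w|\le\bar m$, and let $\sigma=(|P|,|D|,|P'|,J)$. Then $\mathrm{hint}_\sigma(w)\le\mathbf r$. Suppose a listed vector $\mathbf x$ satisfied $\mathrm{hint}_\sigma(w)\le\mathbf x\le\mathbf r$. The corresponding piece over $\mathbf x$ would contain $w$ and be contained in $L_*$. It would not have been discarded, which contradicts $w$ being a counterexample. So every execution of Line 7 is a miss of some predictor for one of the $s$ vectors.

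There are $A\le(3h+1)^3(\bar m+1)$ predictors. Use Lemma 4 with $t=6h$ and the least $k$ such that
$$2^k>A\,s\,16^{6h}\log_2(4N).$$
The total number of misses is then less than $128^k$. So Line 7 is executed fewer than $128^k$ times for each value of $\bar m$, and no predictor is exhausted. Between two such executions, every negative counterexample removes a piece from the hypothesis. There are $O(1+\log m)$ values of $\bar m$, all at most $2m$. Since $h+k=O(\log(nm\log N))$, all list sizes, hypothesis sizes and running times are polynomial. ∎

Replacing EQs by random samples [1, 2] gives the following counterpart to the worst-case hardness result of [3].

**Corollary 1.** *W.h.p., $L_*$ is PAC learnable with MQs in polynomial time under every distribution on words of polynomial length. The distribution may depend on the target.*

Table 1 compares Theorem 1 with the lower bounds of the next section. A learner needs at least enough time to write its final hypothesis.

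**Table 1: Time to learn the random target, w.h.p., for $m$ and $\log N$ polynomial in $n$**

| Hypotheses | Learner | Time |
|---|---|---|
| Deterministic SFAs | any, e.g. [4] | $2^{\Omega(n^{1/100})}$ |
| Weighted automata over a field | any, e.g. [6] | $2^{\Omega(n^{1/100})}$ |
| Residual SFAs | any, e.g. [11] | $n^{\Omega(\log n)}$ |
| Non-deterministic SFAs | Algorithm 1 | $n^{O(1)}$ |

## 5 Lower Bounds

### 5.1 Deterministic and Weighted Automata

**Theorem 2.** *W.h.p. there are $2^{\Omega(n^{1/100})}$ pairs of words $(u_i,v_i)$ such that $u_iv_j\in L_*$ if and only if $i\ne j$. Consequently, every deterministic or unambiguous SFA for $L_*$ has $2^{\Omega(n^{1/100})}$ states. So does every weighted automaton over a field that computes its characteristic function.*

*Proof.* The all-ones matrix minus the identity has rank at least its order minus one. A weighted automaton has at least as many states as this rank, and deterministic and unambiguous automata are special cases. So it suffices to construct the pairs.

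For small $\xi>0$, let $x<1/2$ solve $2dx(1-x)=1-\xi^2$. Then $1-2x\ge\xi$. Call $\lceil xN\rceil$ and $N+1-\lceil xN\rceil$ the *$\xi$-pair*. Both letters have mean $1-\xi^2+O(1/N)$. The expected number of transitions out of a state containing a given one but not the other is $2dx(1-2x)+O(1/N)$. This is at least $\xi/2$ for the values of $\xi$ below.

Put $M=n^{1/10}$, $\kappa=\lfloor M^{0.1}\rfloor$, $T=\lceil M^{0.75}\rceil$ and $g=\lceil NM/n\rceil$. For each word $y$ of length $\kappa$ over the $M^{-0.1}$-pair, let $u_y=gy$. Continue it by a word $v_y$ of length $T$ over the $M^{-0.4}$-pair. At each step, choose the letter contained in fewer transitions out of the current state set, breaking ties in a fixed way.

Follow $u_yv_y$ while revealing only the following: the initial states, which of their transitions contain $g$, the destinations of transitions taken, and the guards out of states reached. Call $y$ *good* if:

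1. the destinations revealed differ from each other and from the sources of the transitions taken on $g$;
2. all state sets after the first letter have size at most $M^{1.05}$, and the last is empty;
3. at each letter of $y$, at least $c_2M^{0.9}$ transitions out of the current set contain only the other letter of the pair, where $c_2>0$ is a small constant.

We claim that each $y$ is good w.h.p. Until the size bound is violated, at most $M^2$ states are visited. Collisions, and the information that certain guards avoid $g$, change the law by $O(M^4/n)=o(1)$. So we may compute in the corresponding branching process.

Its population starts at $\Theta(M)$ w.h.p. and is a nonnegative supermartingale. It therefore stays below $M^{1.05}$ w.h.p. During $y$, its expectation changes by a factor $1-o(1)$ and its variance is $O(\kappa M)$. By Chebyshev's inequality it remains $\Theta(M)$ throughout $y$, and a Chernoff bound gives condition 3.

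During $v_y$, suppose the population is $s\le M^{1.05}$. Let $\Delta$ be the difference between its two possible next values. This is a sum of independent symmetric variables in $\{0,\pm1\}$, with variance $\sigma^2\ge sM^{-0.4}/2$. Hölder's inequality gives
$$\mathbb E|\Delta|\ge\frac{(\mathbb E\Delta^2)^{3/2}}{(\mathbb E\Delta^4)^{1/2}}\ge\frac{\sigma^2}{\sqrt{3\sigma^2+1}}=\Omega(sM^{-0.725}).$$
Choosing the smaller value multiplies the expected population by at most $1-\Omega(M^{-0.725})$. After $T$ steps it is zero w.h.p. This proves the claim. By Markov's inequality, w.h.p. at least half of all $y$ are good.

Now condition on the exploration of a good $y$, and let $y'\ne y$. At their first difference, condition 3 supplies $\lceil c_2M^{0.9}\rceil$ transitions taken by $u_{y'}$ whose destinations are unrevealed. From each in turn, explore the runs on the rest of $u_{y'}v_y$. Abandon an attempt if it meets a visited state or visits more than $T^3$ states. At most $M^4$ states are ever visited. So, conditionally on the past, each attempt can be coupled with a branching process with error $O(T^3M^4/n)=o(1/T)$.

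This process runs for at most $2T$ steps, and all products of its consecutive means lie in $[1-o(1),1]$. Its final population has expectation $1-o(1)$ and second moment $O(T)$. It therefore survives and reaches a final state with probability $\Omega(1/T)$. Its total size exceeds $T^3$ with probability $O(T^{-2})$.

Hence all attempts fail with probability at most $\exp(-\Omega(M^{0.15}))$. There are at most $4^\kappa$ pairs $y,y'$. So w.h.p. $u_{y'}v_y\in L_*$ for every good $y$ and every $y'\ne y$, whereas $u_yv_y\notin L_*$ by condition 2. ∎

### 5.2 Residual Automata

**Theorem 3.** *W.h.p., $L_*$ has $n^{\Omega(\log n)}$ prime residuals.*

*Proof.* Let $A(v)$ be the set of states from which $v$ is accepted. Call a state $z$ *private* if $A(v)=\{z\}$ for some word $v$, its *key*. Suppose some transition enters $A(v)$. By (P1), the source of the entering transition with the least left endpoint is private, with that endpoint followed by $v$ as its key. The same holds for the greatest right endpoint.

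Let $g=\lceil N\ln n/n\rceil$. W.h.p. $|A(g)|=\Theta(\ln n)$. Explore backward from $A(g)$ to depth $D=\lfloor\frac14\log_dn\rfloor$. W.h.p. this visits at most $n^{1/3}$ states. So it agrees with a forest of independent Poisson trees, without surplus transitions, up to total variation $o(1)$. We work in that forest.

We first find many private vertices. Fix $J$, and let $x=\lceil N/\ln\ln n\rceil$. For $j<J$, the sizes of the sets $A(x^jg)$ tend to infinity in probability. W.h.p., the transition into $A(x^jg)$ with the greatest right endpoint does not contain $x$. The sources of these $J$ transitions are private and have disjoint unexamined subtrees.

Below each of them, repeatedly follow the entering transitions with the least left endpoint and the greatest right endpoint. All vertices reached are private. Among $k\ge1$ transitions, the two coincide with probability $1/(2k-1)$, disregarding ties. We obtain a branching process with mean at least
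$$\Pr[\mathrm{Poisson}(2)=1]+\tfrac53\Pr[\mathrm{Poisson}(2)\ge2]-o(1)>1.2.$$
With probability bounded away from zero, its generation $\lfloor D/2\rfloor$ has at least $n^\gamma$ vertices, for a constant $\gamma=\gamma(d)\in(0,1)$. Since $J$ was arbitrary, w.h.p. there are $n^\gamma$ private vertices of depth at most $2D/3$ with disjoint unexamined subtrees.

Divide $\Sigma$ into $M=\lfloor n^{\gamma/8}\rfloor$ intervals of nearly equal size, the *cells*. Let $E=[N/4,3N/4]$ and $E'=[0.4N,0.6N]$. Let $t=\lfloor\delta\ln n\rfloor$ for a small constant $\delta>0$, so that $t<D/4$.

Consider private vertices whose subtree is a single path of length $t$ on which only the far end is initial. The words reaching such a vertex are exactly those read by this path. We need the following types.

- A *marker* has all its guards contained in $E$ and containing $E'$.
- A *$(j,Y)$-switch*, for $j\le t$ and a cell $Y$ meeting $E$, has the endpoints of its $j$th guard in the two cells on either side of $Y$. Its other guards contain $E$.

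Each type occurs at a given vertex with probability at least $2^{-O(t)}M^{-2}\ge n^{-\gamma/2}$, if $\delta$ is small. So w.h.p. all types occur.

Fix one access word $u'$ for each prime $u'^{-1}L_*$. Let $u\in(E')^t$. Its residual contains the marker's key, so some prime $u'^{-1}L_*\subseteq u^{-1}L_*$ contains that key. Thus $u'$ reaches the marker, and $u'\in E^t$.

For each $j$, let $Y$ be the cell of $u'_j$. Then $u'$ reaches the $(j,Y)$-switch, so its key lies in $u'^{-1}L_*\subseteq u^{-1}L_*$. Hence $u$ also reaches that switch, and $|u_j-u'_j|\le3N/M$. One prime therefore serves at most $(7N/M)^t$ words $u$, out of at least $(N/6)^t$. There are at least $(M/42)^t=n^{\Omega(\log n)}$ primes. ∎

### 5.3 Analyses and Discussions

Theorem 3 does not contradict the measurements of [11], which concern eight states. It shows that small residual automata do not persist as their generator is scaled up. The obstruction is the set of states reachable only by short words, which records many choices of letters in logarithmically many positions. An RSFA must keep these choices apart. Algorithm 1 instead describes the paths through those states separately, by pieces.

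Our results are asymptotic, and Algorithm 1 is not practical. We have not optimized the exponent in Theorem 1, and the set $\{a,b\}^\ell$ alone has more than $n^{100}$ words. Certificates are sound for any test words, provided that (P1) holds, so an implementation could choose them adaptively. Whether this gives a small exponent remains open.
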